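# Copying an Optimal Portfolio When Trading Is Costly

Claude

*Autonomous unpublished manuscript*

**Abstract**

How much of a dynamic trader's information can another investor recover from her positions? We answer this question in the continuous-time model of Gârleanu and Pedersen, with Gaussian signals, quadratic trading costs, and a long-run average objective. A follower knows an optimal leader's preferences and costs and sees her positions without delay, but does not see her signals. Neither affects the other's prices. Let the follower be $r$ times the leader's size, and let $H(r)=4r/(1+r)^2$. Rescaling her portfolio guarantees him the fraction $H(r)$ of his full-information value. Rescaling her target guarantees $H(r^{1/2})$, and no strategy guarantees more. If the signals decay at their own rates and are uncorrelated, one additional moving average earns exactly $H(r^{1/4})$, which is again the best possible guarantee. These constants do not depend on the numbers of securities and signals or on the alpha decays. We also find the exact guarantee for given decay rates, and for two investors with arbitrary trading-cost matrices.

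---

Investors often hold portfolios that were designed for someone else. A manager runs one strategy in accounts of very different sizes, an adviser publishes a model portfolio, and a copycat fund buys what another fund discloses. Without trading costs, the difference in size is harmless, since mean-variance investors with the same beliefs hold the same risky portfolio up to scale (Tobin (1958)).

Trading costs break this separation. Gârleanu and Pedersen (2009), henceforth GP, show that an investor should move gradually towards a target in which each return predictor is discounted according to its alpha decay. Both the speed and the discounts depend on the investor's size. A small fund acts on fast signals that a large fund should nearly ignore, and once several signals have been blended into one position it may be impossible to separate them.

This paper asks how much is lost in the blending. A *leader* observes the signals and trades optimally. A *follower* knows her risk aversion and costs, and observes only her positions, without delay. We work in GP's continuous-time model with Gaussian signals and patient investors who do not affect each other's prices.

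Suppose first that the investors differ only in size, by a factor $r$. A follower who holds a suitable multiple of the leader's portfolio is guaranteed the fraction $H(r)=4r/(1+r)^2$ of what he could earn with her signals. He can improve on this guarantee by inferring her target, rescaling it, and approaching it at his own speed. That rule guarantees $H(r^{1/2})$ and uses no knowledge of the signals. No strategy guarantees more, even one that is nonlinear and tailored to the true signal parameters.

The worst case involves signals that offset each other. If each signal decays at its own rate and the signals are uncorrelated, an explicit rule earns exactly $H(r^{1/4})$, whatever their number, strength, and speed. This constant is also best possible. For a follower ten times the leader's size, the three fractions are 33%, 73%, and 92%.

We then refine and extend the square-root law. For given decay rates, we compute the exact worst case over all loadings and correlations. It is symmetric: a large fund copying a small one has the same guarantee as the small fund copying the large one. For investors with unrelated trading-cost matrices, the exact guarantee over all signals comes from one linear matrix equation and one eigenvalue.

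Three lines of work are related. The first is dynamic trading with quadratic costs (Grinold (2006), Gârleanu and Pedersen (2009, 2013, 2016)). Closest to this paper, Smerlak (2026) writes the value of a stationary signal as the mean square of a forecast and measures the loss relative to perfect foresight. Molnár (2026) expresses the loss from trading on a wrong forecast as a mean-square error, and notes that one forecast serves all investors with the same ratio of costs to risk aversion. Our Proposition 1(i) is this known identity. The new results bound the loss, sharply and uniformly over signals, when that ratio differs across investors.

The second line measures the returns of copycat funds (Frank, Poterba, Shackelford, and Shoven (2004), Verbeek and Wang (2013)). Those funds act on infrequent disclosures. The loss studied here remains even when disclosure is continuous.

The third concerns observers who know less than the agents they study. Campbell and Shiller (1987) and West (1988) obtain present-value restrictions that allow for this gap, and Hansen and Sargent (1991) explain why an observed history may not reveal an agent's shocks. We use these ideas and the prediction formula of Hansen and Sargent (1980). The function $H$ is the constant in the inequality of Kantorovich (1948), and Proposition 2 is a version of that inequality. The eigenvalue formula and the extremal construction in Proposition 6 are in the spirit of Hankel-norm approximation (Glover (1984)).

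Section 1 sets up the copying problem. Section 2 treats investors of different size, and Section 3 treats different trading costs. Section 4 evaluates the bounds at GP's commodity parameters, and Section 5 concludes. Proofs are in the Appendix.

## 1 Model

We describe the market and then reduce copying to a forecasting problem.

### 1.1 General Framework

There are $S$ securities, with positive-definite return covariance $\Sigma$ and expected excess returns

$$\alpha_t=Bf_t,\qquad df_t=-\Phi f_t\,dt+d\varepsilon_t. \tag{1}$$

Here $\varepsilon$ is a Brownian motion with possibly singular covariance $\Omega$, the eigenvalues of $\Phi$ have positive real parts, and $f$ is stationary on the whole time line. A *signal model* is a triple $(B,\Phi,\Omega)$, with any finite number of factors, for which $\alpha$ is not identically zero. We write $E_t$ for expectation given the history of $f$.

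A *strategy* consists of a position $x_t$ and a trading intensity $\tau_t$, with $dx_t=\tau_t\,dt$. Both are square-integrable, time-invariant functions of the history of $f$, not necessarily linear. An investor with risk aversion $\gamma>0$ and positive-definite cost matrix $\Lambda$ earns

$$U(x)=E\Big[x_t^\top\alpha_t-\frac\gamma2x_t^\top\Sigma x_t-\frac12\tau_t^\top\Lambda\tau_t\Big]. \tag{2}$$

This is GP's objective per unit of time, without discounting.

Let $A$ be the positive-definite solution of $A\Lambda^{-1}A=\gamma\Sigma$, and define

$$\Gamma=A\Lambda^{-1},\qquad \xi_t=\int_0^\infty e^{-\Gamma u}E_t[\alpha_{t+u}]\,du. \tag{3}$$

In GP's notation, $A=A_{xx}$ and $\xi_t=A_{xf}f_t$. Their optimal policy is

$$\tau_t=\Lambda^{-1}A\,(\mathit{target}_t-x_t), \tag{4}$$

with $\mathit{target}_t=A^{-1}\xi_t$. We say that an investor *tracks* a given target if he follows (4) with that target.

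### 1.2 The Leader and the Follower

The leader has parameters $(\gamma',\Lambda')$, observes $f$, and follows her optimal policy. Primes always refer to the leader. The follower has parameters $(\gamma,\Lambda)$. Each pays only the cost of his or her own trades.

A *copying strategy* is a strategy that depends only on the leader's record, $\mathcal G_t=\sigma(x'_u:u\le t)$. The record reveals her trading intensity, and therefore her target:

$$\mathit{target}'_t=x'_t+(A')^{-1}\Lambda'\tau'_t.$$

Her past targets in turn determine her positions. Hence $\mathcal G_t$ is also the history of $\xi'$.

Let $V$ be the follower's maximal value over all strategies, and $V^c$ his maximal value over copying strategies. The *copying efficiency* is $\mathcal E=V^c/V$. This definition lets him tailor his strategy to the signal model. The explicit rules of Section 2.1 do not use that freedom.

**Proposition 1.** *(i) For every strategy, with $y_t=\Lambda\tau_t+Ax_t$,*

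$$U(x)=V-\tfrac12E\big[(\xi_t-y_t)^\top\Lambda^{-1}(\xi_t-y_t)\big],\qquad V=\tfrac12E\big[\xi_t^\top\Lambda^{-1}\xi_t\big]>0. \tag{5}$$

*(ii) The best copying strategy tracks $A^{-1}\hat\xi_t$, where $\hat\xi_t=E[\xi_t\mid\mathcal G_t]$. Its value is $V^c=\frac12E[\hat\xi_t^\top\Lambda^{-1}\hat\xi_t]$.*

*(iii) If two signal models give the process $\xi'$ the same law, then each copying strategy earns the same in both. In particular, $V^c$ in either model is at most $V$ in the other.*

Part (iii) identifies the source of the loss. The same track record can come from signals that are worth a great deal to the follower or from signals that are worth little. By copying, he cannot earn more than the less valuable signals allow.

## 2 Investors of Different Size

As in GP's application, we regard absolute risk aversion as inversely proportional to capital. The follower is *$r$ times the leader's size* if

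$$\Lambda'=\Lambda,\qquad\gamma'=r\gamma. \tag{6}$$

We assume (6), with $r>0$ and $r\ne1$, throughout this section. The matrices $\Sigma$ and $\Lambda$ need not be proportional. Multiplying $\gamma'$ and $\Lambda'$ by a common number only rescales the leader's positions, so the analysis also covers any $\Lambda'$ proportional to $\Lambda$.

Let $\kappa_1^2,\dots,\kappa_S^2$ be the eigenvalues of $\gamma\Lambda^{-1}\Sigma$. The follower's trading speeds are the $\kappa_i>0$, and the leader's are $\kappa_i'=\sqrt r\,\kappa_i$. Recall that

$$H(r)=\frac{4r}{(1+r)^2}=H(1/r).$$

### 2.1 Three Copying Rules

The first rule ignores the difference in trading speeds.

**Proposition 2.** *In every signal model, the position*

$$x_t=\frac{2r}{1+r}\,x'_t \tag{7}$$

*earns at least $H(r)V$. For every $\epsilon>0$, there is a model with two independent factors in which no constant multiple of $x'$ earns more than $(H(r)+\epsilon)V$.*

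A large follower would like to multiply the leader's slow positions by $r$, since these are limited by risk. He would like to leave her fast trades unscaled, since these are limited by costs. A single multiplier must compromise between the two. The second rule softens this conflict by letting him trade at his own speed.

**Proposition 3.** *In every signal model, a follower who tracks*

$$\mathit{target}_t=\frac{2r}{1+r^{1/2}}\;\mathit{target}'_t \tag{8}$$

*earns at least $H(r^{1/2})V$. There is a two-factor model in which no copying strategy earns more. Hence the minimum of $\mathcal E$ over all signal models is $H(r^{1/2})$.*

Thus a fund that discloses its positions gives away at least $8/9$ of the value of its signals to every investor between a quarter of its size and four times its size. Adding more signals, or more complicated ones, cannot prevent this.

**Example 1: A single decay rate.** Take one security and one factor with decay $\phi$. Then $\xi=\alpha/(\kappa+\phi)$ and $\xi'=\alpha/(\kappa'+\phi)$. A follower who knows $\phi$ loses nothing, so $\mathcal E=1$.

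**Example 2: The hardest signal to copy.** Take one security and two factors, with decay rates $\kappa$ and $\kappa'$, driven by the same standard Brownian motion. Let

$$\alpha_t=\kappa'f_t^2-\kappa f_t^1.$$

This alpha is the difference between two moving averages of the same news, one at each investor's trading speed. Put $\eta=(\kappa'-\kappa)/(\kappa'+\kappa)$. The transfer functions (Laplace transforms of the impulse responses) of $\xi'$ and $\xi$ are, respectively,

$$\frac\eta2\,\frac{s-\kappa}{(s+\kappa)(s+\kappa')}\qquad\text{and}\qquad\frac\eta2\,\frac{s-\kappa'}{(s+\kappa)(s+\kappa')}.$$

The ratio $(s-\kappa)/(s+\kappa)$ has modulus one on the imaginary axis. So $\xi'$ has the law of a single factor with decay $\kappa'$ and variance $\eta^2/(8\kappa')$, and the leader's record shows no trace of a second factor. In the same way, $E[\xi^2]=\eta^2/(8\kappa)$. Proposition 1(iii) and Example 1 give

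$$\mathcal E\le\Big(\frac{2\kappa'}{\kappa+\kappa'}\Big)^2\frac{\kappa}{\kappa'}=H(r^{1/2}). \tag{9}$$

The two components of this alpha offset each other. We next exclude such offsets. Call the signals *uncorrelated* if $\Phi=\operatorname{diag}(\phi_1,\dots,\phi_K)$ and $\Omega_{jk}=0$ whenever $\phi_j\ne\phi_k$. Factors with the same decay may be correlated in any way.

Let $\mathit{avg}_t$ be the stationary moving average of the leader's target at the follower's speed:

$$d\,\mathit{avg}_t=\Lambda^{-1}A\,(\mathit{target}'_t-\mathit{avg}_t)\,dt.$$

**Proposition 4.** *In every model with uncorrelated signals, a follower who tracks*

$$\mathit{target}_t=\frac{2r}{1+r^{1/4}}\Big[r^{-1/4}\,\mathit{target}'_t+\big(1-r^{-1/4}\big)\,\mathit{avg}_t\Big] \tag{10}$$

*earns exactly $H(r^{1/4})V$. There is a model with two independent factors in which no copying strategy earns more.*

A large follower gives positive weight to the average, which filters out the leader's fast signals. A small follower gives it negative weight, which amplifies them. The weights in (10) make the proportional loss the same at every decay rate, so the follower does not need to know which rates are present.

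For one security and diagonal $\Phi$, the proof also shows that (10) earns at least $H(r^{1/4})V$ whenever the components $B_kf^k$ of alpha are nonnegatively correlated.

### 2.2 Given Alpha Decays

Example 2 uses particular decay rates. Suppose now that $\Phi$ is given, while the loadings and correlations are arbitrary. Let $\phi_1,\dots,\phi_m$ be the roots of the minimal polynomial of $\Phi$, with multiplicity. For diagonal $\Phi$, these are the distinct decay rates. Define

$$\delta(\kappa)=\prod_{j=1}^m\frac{\kappa-\phi_j}{\kappa+\phi_j},\qquad\eta=\frac{\sqrt r-1}{\sqrt r+1},$$

and write $\delta_i=\delta(\kappa_i)$ and $\delta'_i=\delta(\kappa'_i)$.

**Proposition 5.** *(i) For given $\Phi$, the minimum of $\mathcal E$ over $(B,\Omega)$ is $\min_i\mathcal E_i$, where $\mathcal E_i\in(0,1]$ solves*

$$\frac{(1-\mathcal E_i)^2}{\mathcal E_i}=\frac{\eta^2}{1-\eta^2}\Big[\eta^2(1-\delta_i\delta'_i)^2-(\delta_i-\delta'_i)^2\Big]. \tag{11}$$

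*This minimum is unchanged when the two investors exchange roles.*

*(ii) If the follower instead observes only the history of $\alpha$, the minimum is $\min_i\mathcal E_i$ with*

$$\frac{(1-\mathcal E_i)^2}{\mathcal E_i}=\frac{\sum_j\phi_j}{\kappa_i}\,(1-\delta_i^2)-(1-\delta_i)^2. \tag{12}$$

One might expect the smaller investor's record to be the more useful, since she acts on more of the signals. In the worst case it is not. Her fast trades hide her slow signals just as effectively as a large investor's slow positions hide her fast ones.

Part (ii) describes a leader who has no trading costs and holds the Markowitz portfolio. It also describes a portfolio manager whose researchers report one combined forecast instead of the separate signals.

**Example 3: Two decay rates.** For one security and rates $\phi$ and $\psi$, the worst-case efficiency in (11) satisfies

$$\frac{1-\mathcal E}{\sqrt{\mathcal E}}=\frac{2\sqrt{\phi\psi}\,(\phi+\psi)(\kappa-\kappa')^2}{(\kappa+\phi)(\kappa+\psi)(\kappa'+\phi)(\kappa'+\psi)}.$$

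The loss vanishes as $\phi\to0$ or as $\psi\to\infty$, with the other parameters fixed. A signal that is far slower or far faster than everything else can be separated out.

## 3 Investors with Different Trading Costs

We now drop (6). The leader might trade some securities cheaply and the follower others. In general, no choice of basis then splits both investors' problems into single-security problems. The exact guarantee is nevertheless explicit.

**Proposition 6.** *Let $(\gamma,\Lambda)$ and $(\gamma',\Lambda')$ be arbitrary, and let $Y$ be the unique solution of*

$$\Gamma'Y+Y\Gamma'^\top=(\Gamma-\Gamma')\Lambda(\Gamma-\Gamma')^\top. \tag{13}$$

*Let $\theta$ be the largest eigenvalue of $\frac12(\Gamma\Lambda)^{-1}Y$. Then, in every signal model,*

$$\mathcal E\ge\frac1{1+\theta}. \tag{14}$$

*Equality holds in a model with at most $2S$ factors and a single shock.*

Under (6), $\theta=(\sqrt r-1)^2/(4\sqrt r)$, and the bound is $H(r^{1/2})$. In general, $\theta=0$ exactly when $\Gamma=\Gamma'$. Since $\Gamma^2=\gamma\Sigma\Lambda^{-1}$, copying is lossless for all signal models if and only if $\Lambda/\gamma=\Lambda'/\gamma'$.

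The bound holds because the two investors discount the same alpha. Alpha therefore cancels from the drift of $\xi-\xi'$. Stationarity then limits how large the unobserved part of this difference can be relative to what the follower can infer.

Proposition 6 also holds for GP's discounted objective, provided that the leader has traded since the infinite past, and that the follower sees her whole record and starts with no position. With discount rate $\rho$, one lets $A$ solve $A\Lambda^{-1}A+\rho A=\gamma\Sigma$ and sets $\Gamma=\rho I+A\Lambda^{-1}$, and likewise for the leader. Values are averaged over the stationary distribution of the signals.

## 4 Application: Copying a Commodity Fund

GP trade 15 commodity futures on three predictors, with daily decay rates $0.1977$, $0.0034$, and $0.0010$. They take $\Lambda=\lambda\Sigma$ with $\lambda=5\times10^{-7}$, and $\gamma=10^{-9}$ for a fund of one billion dollars. We treat the decay rates as continuous-time rates, ignore discounting, and let this fund be the leader.

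Her trading speed is $0.0447$ per day for every security. Although there are 45 factors, $m=3$. Table 1 evaluates the formulas. Its entries are theoretical guarantees rather than backtests.

**Table 1: Guaranteed Share of the Follower's Full-Information Value.**

| Follower's capital (dollars) | Rule (7), any signals | Rule (8), any signals | Best copy, GP's decay rates | Rule (10), uncorrelated signals |
|---|---|---|---|---|
| 10 million | 4% | 33% | 58% | 73% |
| 100 million | 33% | 73% | 83% | 92% |
| 4 billion | 64% | 89% | 92% | 97% |
| 10 billion | 33% | 73% | 79% | 92% |
| 100 billion | 4% | 33% | 41% | 73% |

For a follower ten times the leader's size, copying the target instead of the portfolio more than doubles the guarantee. Fixing the three decay rates, and letting him tailor his strategy to the model, adds only six percentage points. The last column does not apply to GP's own predictors, which are built from the same past returns. It shows how much of the remaining loss is due to correlation.

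Proposition 5(ii) gives a further comparison. If the billion-dollar fund saw only the history of its combined alpha, it would keep 38% of its value under the least favorable loadings and correlations.

## 5 Conclusion

With quadratic trading costs, investors of different size want different portfolios, but an optimal portfolio still carries a definite share of its value to others. For patient investors and Gaussian signals, the sharp share is $H(r)$ if the follower rescales positions, $H(r^{1/2})$ if he makes the best use of the record, and $H(r^{1/4})$ if the signals are also uncorrelated. Each share is guaranteed by a rule that requires no estimate of the signal parameters.

We have assumed that positions are seen immediately and that the investors do not move prices against each other. Reporting lags, shared price impact, and a leader who trades to conceal her signals are not covered.

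## A Further Analysis and Proofs

We omit time subscripts inside expectations. By (3), $\xi$ is linear in $f$ and has drift $\Gamma\xi-\alpha$. Conversely, solving forward shows that a linear function of $f$ with this drift is given by (3). The same holds for the leader. Hence $d=\xi-\xi'$ has drift

$$b=\Gamma\xi-\Gamma'\xi'. \tag{A.1}$$

**Proof of Proposition 1.** Both $E[x^\top\xi]$ and $E[x^\top Ax]$ are constant over time. Therefore

$$E[x^\top\alpha]=E[\tau^\top\xi+x^\top\Gamma\xi]=E[y^\top\Lambda^{-1}\xi],\qquad E[\tau^\top Ax]=0.$$

The second identity gives $E[y^\top\Lambda^{-1}y]=E[\tau^\top\Lambda\tau+\gamma x^\top\Sigma x]$. Thus

$$U=E[y^\top\Lambda^{-1}\xi]-\tfrac12E[y^\top\Lambda^{-1}y].$$

Any square-integrable, time-invariant function $y$ of the available history is implemented by

$$x_t=\int_0^\infty e^{-\Lambda^{-1}Au}\Lambda^{-1}y_{t-u}\,du,$$

that is, by tracking $A^{-1}y$. The best choice is $y=\xi$ with full information and $y=\hat\xi$ with information $\mathcal G$. Also $V>0$, since $\xi\equiv0$ would force $\alpha\equiv0$. This proves (i) and (ii).

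The leader cannot gain by adding a multiple of any strategy $x$ to her own. Her first-order condition is

$$E[x^\top\alpha]=E[\gamma'x^\top\Sigma x'+\tau^\top\Lambda'\tau']. \tag{A.2}$$

Substituting (A.2) into (2) shows that the value of a copying strategy depends only on the law of $x'$. That law is determined by the law of $\xi'$, which proves (iii). ∎

**Reduction to one security.** Under (6), choose a basis of portfolios in which $\Lambda=I$ and $\gamma\Sigma=\operatorname{diag}(\kappa_i^2)$. Then $A=\Gamma=\operatorname{diag}(\kappa_i)$ and $A'=\Gamma'=\sqrt rA$. Values add across coordinates, and rules (7), (8), and (10) act coordinate by coordinate. It therefore suffices to prove guarantees for one coordinate. A one-security example extends to $S$ securities by giving the other coordinates zero alpha.

In one coordinate, a factor with decay $\phi$ that contributes $z$ to $\xi'$ contributes $g(\phi)z$ to $\xi$, where

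$$g(\phi)=\frac{\kappa'+\phi}{\kappa+\phi}.$$

**Proof of Proposition 2.** Let $m_0=\gamma E[x'^\top\Sigma x']$ and $m_1=E[\tau'^\top\Lambda\tau']$. Insert (A.2) into (2) and maximize pointwise over $x$ and $\tau$ separately. This gives $2V\le r^2m_0+m_1$. Also by (A.2),

$$2U(cx')=2c(rm_0+m_1)-c^2(m_0+m_1).$$

At $c=2r/(1+r)$, the right side equals $H(r)(r^2m_0+m_1)$, which proves the guarantee.

For sharpness, take one security and units in which $\kappa=1$. Let $\xi'$ be the sum of two independent factors of unit variance. A factor with decay $\phi$ contributes $1/[\kappa'(\kappa'+\phi)]$ to $m_0$, $\phi/(\kappa'+\phi)$ to $m_1$, and $g(\phi)^2$ to $2V$.

Send one decay rate to zero and the other to infinity. Then $m_0\to1/r$, $m_1\to1$, and $2V\to r+1$. Consequently

$$\max_c\frac{U(cx')}{V}=\frac{(rm_0+m_1)^2}{2V(m_0+m_1)}\longrightarrow H(r).\qquad∎$$

**Proof of Proposition 3.** In one coordinate, rule (8) is $y=2\kappa'\xi'/(\kappa+\kappa')$. Expanding gives

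$$(\xi-y)^2-\eta^2\xi^2=\frac{4\kappa'}{(\kappa+\kappa')^2}\,(\xi-\xi')(\kappa\xi-\kappa'\xi').$$

By (A.1), the last two factors are $d$ and its drift $b$. Stationarity and Itô's formula show that $2E[d\,b]$ is minus the instantaneous variance of $d$, and so is nonpositive. Thus $E[(\xi-y)^2]\le\eta^2E[\xi^2]$, and (5) gives

$$U\ge(1-\eta^2)V=H(r^{1/2})V.$$

Sharpness is (9). ∎

**Proof of Proposition 4.** Work in one coordinate, with units in which $\kappa=1$. Put $q=r^{1/4}$ and $c=2q/(1+q)$, so that $\kappa'=q^2$. Rule (10) is

$$y=c\,[\xi'+(q-1)\bar\xi\,],\qquad\bar\xi_t=\int_0^\infty e^{-u}\xi'_{t-u}\,du.$$

*The value of the rule.* Let $\Phi$ be diagonal, with arbitrary correlations for now. Write $\xi'=\sum_kz_k$ and $\xi=\sum_kg_kz_k$, where $z_k$ is the contribution of factor $k$ and $g_k=g(\phi_k)$. Let $C_{jk}=E[z_jz_k]$ and $v_k=\sum_jC_{jk}$.

For $u\ge0$, we have $E[z_{k,t}\,\xi'_{t-u}]=v_ke^{-\phi_ku}$, so $E[z_k\bar\xi]=v_k/(1+\phi_k)$. Stationarity gives $E[\bar\xi^2]=E[\xi'\bar\xi]$. It follows that

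$$E[y^2]=c^2\sum_kv_kg_k,\qquad E[\xi y]=c\sum_kv_kg_k\,\frac{q+\phi_k}{1+\phi_k}.$$

Since $2(q+\phi)-c(1+\phi)=2(q^2+\phi)/(1+q)$,

$$2U=2E[\xi y]-E[y^2]=H(q)\sum_kv_kg_k^2=H(q)\Big(2V+\frac12\sum_{j,k}C_{jk}(g_j-g_k)^2\Big).$$

For uncorrelated signals the last sum is zero, so $U=H(q)V$. If all $C_{jk}\ge0$, the sum is nonnegative.

*Sharpness.* Let $\phi_1<\phi_2$ be the roots of

$$\phi^2-(q^2+4q+1)\phi+q^2=0. \tag{A.3}$$

The left side is positive at $0$ and negative at $1$, so $0<\phi_1<1<\phi_2$. Consider first the model in which these two factors share one shock and $\xi'$ has transfer function

$$\frac{s+1}{(s+\phi_1)(s+\phi_2)}=\frac{w_1}{s+\phi_1}+\frac{w_2}{s+\phi_2}.$$

Both $w_k$ are positive. The transfer function of $y$ is $c(s+q)/[(s+\phi_1)(s+\phi_2)]$, with residues $w_kc(q-\phi_k)/(1-\phi_k)$. The residues for $\xi$ are $w_kg(\phi_k)$. These agree, because

$$(1+q)(q^2+\phi)(1-\phi)-2q(q-\phi)(1+\phi)$$

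equals $q-1$ times the left side of (A.3). Hence $y=\xi$, and rule (10) is optimal in this model.

The autocovariance of $\xi'$ is $\sum_kv_ke^{-\phi_k|u|}$, where $v_k=\sum_jw_jw_k/(\phi_j+\phi_k)>0$. Two independent factors with variances $v_1$ and $v_2$ therefore give $\xi'$ the same Gaussian law. By Proposition 1(iii), rule (10) is the best copying strategy in that model too, and there it earns $H(q)V$. ∎

**Proof of Proposition 5.** Work in one coordinate, and write $\delta=\delta(\kappa)$ and $\delta'=\delta(\kappa')$. Put

$$\chi(s)=\prod_j(s+\phi_j),\qquad D(s)=(s+\kappa)\chi(s).$$

Let $\mathcal P$ be the space of real polynomials of degree less than $m$. On $\mathcal P$, define

$$\|p\|^2=\frac1{2\pi}\int_{\mathbb R}\Big|\frac{(\kappa'-i\omega)p(i\omega)}{D(i\omega)}\Big|^2d\omega,\qquad a_\pm(p)=\frac{\sqrt{2\kappa}\,(\kappa'-\kappa)}{D(\kappa)}\,p(\pm\kappa).$$

The reflection $p(s)\mapsto p(-s)$ preserves the norm and exchanges $a_+$ and $a_-$.

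*Step 1: The full-information value.* Write $\xi'=c^\top f$ and $\varepsilon=\sum_j\sigma_jW^j$, with independent standard Brownian motions $W^j$. Shock $j$ enters $\xi'$ with transfer function

$$h_j(s)=c^\top(sI+\Phi)^{-1}\sigma_j=p_j(s)/\chi(s),\qquad p_j\in\mathcal P.$$

Every finite family in $\mathcal P$ arises from some $(B,\Omega)$. Indeed, $c^\top=B(\kappa'I+\Phi)^{-1}$ can be chosen so that the vectors $c^\top\Phi^k$ span a space of dimension $m$. The map $\sigma_j\mapsto p_j$ is then onto.

We have $\xi=c^\top(\kappa'I+\Phi)(\kappa I+\Phi)^{-1}f$. By the resolvent identity, shock $j$ enters $\xi$ with transfer function

$$\frac{(\kappa'-s)h_j(s)-(\kappa'-\kappa)h_j(\kappa)}{\kappa-s}.$$

This function vanishes at infinity and has all its poles in the left half-plane. In $L^2(d\omega/2\pi)$ on the imaginary axis, it is therefore orthogonal to $1/(\kappa-s)$, whose squared norm is $1/(2\kappa)$. Pythagoras' theorem gives

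$$2V=\sum_j\big(\|p_j\|^2-a_+(p_j)^2\big). \tag{A.4}$$

In particular, $\|p\|^2-a_+(p)^2$ is positive definite, by Proposition 1(i).

*Step 2: The copying value.* By spectral factorization, there is a $p\in\mathcal P$ with no zeros in the open right half-plane such that

$$p(s)p(-s)=\sum_jp_j(s)p_j(-s). \tag{A.5}$$

The one-shock model with transfer function $p/\chi$ gives $\xi'$ the same law. This function is outer, and a Gaussian moving average with an outer transfer function has the same history as the increments of its driving noise (see Dym and McKean (1976)). In that model the follower therefore has full information. By Proposition 1(iii),

$$2V^c=\|p\|^2-a_+(p)^2.$$

By (A.5), $\|p\|^2=\sum_j\|p_j\|^2$. The reflected family $p_j(-s)$ also gives $\xi'$ the same law, so its full-information value is at least $V^c$. This says that $\sum_ja_-(p_j)^2\le a_+(p)^2$. Evaluating (A.5) at $\kappa$ and applying the Cauchy–Schwarz inequality,

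$$a_+(p)^2a_-(p)^2=\Big(\sum_ja_+(p_j)a_-(p_j)\Big)^2\le a_+(p)^2\sum_ja_+(p_j)^2.$$

Since $a_+(p)\neq0$, (A.4) gives $2V\le\|p\|^2-a_-(p)^2$. Hence

$$\frac1{\mathcal E}\le\mu:=\max_{0\ne p\in\mathcal P}\frac{\|p\|^2-a_-(p)^2}{\|p\|^2-a_+(p)^2}. \tag{A.6}$$

Conversely, let $p$ attain this maximum. The one-shock models $p(s)$ and $p(-s)$ give $\xi'$ the same law. By (A.4) and Proposition 1(iii), the second has $1/\mathcal E\ge\mu$. The minimal efficiency is therefore $1/\mu$.

*Step 3: Two inner products.* Give the real polynomials $u$ of degree at most $m$ the norm of $u/D$ in $L^2(d\omega/2\pi)$. This space has the standard reproducing kernel

$$k(s,t)=\frac{D(s)D(t)-D(-s)D(-t)}{s+t}.$$

To check this for $t>0$, note that the first term reproduces $u(t)$ by Cauchy's formula. The second contributes a multiple of the integral of $u(s)/[D(-s)(t-s)]$, which vanishes on closing the contour to the left. The identity extends to all real $t$, since both sides are polynomials in $t$.

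The map $p\mapsto u=(\kappa'-s)p$ is an isometry from $\mathcal P$ onto the subspace $\{u:u(\kappa')=0\}$. That subspace has kernel

$$k(s,t)-\frac{k(s,\kappa')k(\kappa',t)}{k(\kappa',\kappa')}.$$

In terms of $u$, we have $a_+=\sqrt{2\kappa}\,u(\kappa)/D(\kappa)$ and $a_-=\eta\sqrt{2\kappa}\,u(-\kappa)/D(\kappa)$. Using $D(-\kappa)=0$,

$$k(\kappa,\kappa)=\frac{D(\kappa)^2}{2\kappa},\qquad k(\kappa,\kappa')=\frac{D(\kappa)D(\kappa')}{\kappa+\kappa'},\qquad k(\kappa',\kappa')=\frac{D(\kappa')^2(1-\eta^2\delta'^2)}{2\kappa'},$$

$$k(\kappa,-\kappa)=(-1)^m\delta\,k(\kappa,\kappa),\qquad k(\kappa',-\kappa)=(-1)^m\delta'\,k(\kappa,\kappa').$$

Identify $a_\pm$ with vectors in an orthonormal basis of $\mathcal P$, and put $\zeta=(1-\eta^2)/(1-\eta^2\delta'^2)$. These values and the reflection symmetry give

$$|a_+|^2=|a_-|^2=1-\zeta,\qquad a_+^\top a_-=(-1)^m\eta(\delta-\zeta\delta').$$

*Step 4: The eigenvalue.* The number $\mu$ is the largest eigenvalue of

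$$M=(I-a_+a_+^\top)^{-1}(I-a_-a_-^\top).$$

This matrix has positive eigenvalues and determinant one, and it fixes every vector orthogonal to $a_+$ and $a_-$. So either all its eigenvalues equal one, or the only exceptions are $\mu$ and $1/\mu$. In both cases,

$$\mu+\frac1\mu-2=\operatorname{tr}M-m=\frac{(1-\zeta)^2-\eta^2(\delta-\zeta\delta')^2}{\zeta}.$$

Substituting for $\zeta$, the right side becomes

$$\frac{(1-\eta^2\delta^2)(1-\eta^2\delta'^2)}{1-\eta^2}-1-\eta^2+2\eta^2\delta\delta',$$

which expands to the right side of (11). Exchanging the investors swaps $\delta$ and $\delta'$ and changes the sign of $\eta$. This proves (i).

For (ii), repeat Steps 1 and 2 with $\alpha$ as the observed process. By (2), the value of a strategy based on its history depends only on its law. If a shock enters $\alpha$ with transfer function $h$, it enters $\xi$ with $(h(s)-h(\kappa))/(\kappa-s)$. The two quadratic forms in (A.6) are thus replaced by their limits, after division by $\kappa'^2$, as $\kappa'\to\infty$. The limiting forms are positive definite, so the new maximum is the limit of $\mu$. Inserting

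$$\eta=1-\frac{2\kappa}{\kappa'}+O(\kappa'^{-2}),\qquad\delta'=1-\frac{2\sum_j\phi_j}{\kappa'}+O(\kappa'^{-2})$$

into (11) gives (12). ∎

**Proof of Proposition 6.** Replacing $x$ by $\Lambda^{1/2}x$ leaves $\mathcal E$ and $\theta$ unchanged, so assume $\Lambda=I$. Then $\Gamma$ is symmetric positive definite and $\Gamma'$ has positive eigenvalues. In particular, $Y$ exists, is unique, and is positive semidefinite. With $\Delta=\Gamma-\Gamma'$, (A.1) reads

$$b=\Gamma d+\Delta\xi'=\Gamma'd+\Delta\xi. \tag{A.7}$$

*The bound.* Let hats denote expectations given $\mathcal G_t$. Since $d$ is linear in $f$,

$$E[\hat d_{t+h}\mid\mathcal G_t]=\hat d_t+h\hat b_t+O(h^2)\quad\text{in }L^2.$$

Conditioning cannot increase a second-moment matrix, and $\hat d$ is stationary. Letting $h\downarrow0$, and arguing in the same way with full information, we obtain

$$\hat N:=-E[\hat d\,\hat b^\top+\hat b\,\hat d^\top]\succeq0,\qquad N:=-E[d\,b^\top+b\,d^\top]\succeq0.$$

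Let $e=\xi-\hat\xi=d-\hat d$ and $C=E[ee^\top]$. By (A.7), $b-\hat b=\Gamma e$, so $\hat N-N=\Gamma C+C\Gamma$. Multiplying by $\frac12\Gamma^{-1}$ and taking traces,

$$E|e|^2\le\tfrac12\operatorname{tr}(\Gamma^{-1}\hat N). \tag{A.8}$$

For $\epsilon>0$, let $Y_\epsilon\succ0$ solve (13) with $\epsilon I$ added to the right side. Let $\theta_\epsilon$ be the corresponding eigenvalue, and put $P=Y_\epsilon^{-1}$. Then

$$\tfrac12\Gamma^{-1}\preceq\theta_\epsilon P,\qquad P\Gamma'+\Gamma'^\top P\succeq P\Delta\Delta^\top P.$$

The second expression in (A.7) gives

$$\operatorname{tr}(P\hat N)=-2E\big[\hat d^\top P(\Gamma'\hat d+\Delta\hat\xi)\big]\le E|\hat\xi|^2-E|\hat\xi+\Delta^\top P\hat d|^2\le E|\hat\xi|^2.$$

Together with (A.8), this yields $E|e|^2\le\theta_\epsilon E|\hat\xi|^2$. Let $\epsilon\downarrow0$ and use $E|\xi|^2=E|\hat\xi|^2+E|e|^2$ to obtain (14).

*A model that attains the bound.* If $\theta=0$, every model attains it. Otherwise, choose $\nu\ne0$ with $\frac12\Gamma^{-1}Y\nu=\theta\nu$, and put $n=Y\nu$. Then $n\neq0$ and $\nu^\top Y\nu>0$. Define

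$$Z=\int_0^\infty e^{-\Gamma u}nn^\top e^{-\Gamma u}\,du,\qquad\text{so that}\qquad\Gamma Z+Z\Gamma=nn^\top.$$

The range of $Z$ contains $n$ and is invariant under $\Gamma$. Let $Z^+$ be the pseudoinverse and $c=Z^+n$. Then $Zc=n$ and $\Gamma Z^++Z^+\Gamma=cc^\top$.

With a scalar standard Brownian motion $W$, take the stationary factors $f=(w,z)$ given by

$$dw_t=-\Gamma w_t\,dt+c\,dW_t,\qquad dz_t=-\Gamma'^\top z_t\,dt+\nu\,d\tilde W_t,$$

where $d\tilde W_t=dW_t-n^\top w_t\,dt$. The mean-reversion matrix is block triangular with positive eigenvalues, and $E[ww^\top]=Z^+$. Set

$$\xi=-\Delta^\top z-Zw,\qquad\xi'=-(\Delta^\top+Y)z.$$

Their difference $Yz-Zw$ has drift $-Y\Gamma'^\top z-\Gamma Zw$. By (13), this equals $\Gamma\xi-\Gamma'\xi'$. We can therefore define an alpha that is linear in $f$ by

$$\alpha=\Gamma\xi-\operatorname{drift}(\xi)=\Gamma'\xi'-\operatorname{drift}(\xi').$$

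Then $\xi$ and $\xi'$ are the two investors' forecasts (3) for this alpha.

Fix $t_0$, and let $\Psi(t)=E[w_t(\tilde W_t-\tilde W_{t_0})]$ for $t\ge t_0$. Itô's formula gives

$$\dot\Psi=-\Gamma\Psi+c-Z^+n=-\Gamma\Psi,\qquad\Psi(t_0)=0.$$

So $\Psi\equiv0$. By joint normality, $w_t$ is independent of the past increments of $\tilde W$, and hence of the history of $z$. That history contains $\mathcal G_t$. Therefore

$$E|\hat\xi|^2\le E|\Delta^\top z|^2,\qquad E|\xi|^2=E|\Delta^\top z|^2+\operatorname{tr}Z.$$

Since $E[wz^\top]=0$, the matrix $G=E[zz^\top]$ solves $\Gamma'^\top G+G\Gamma'=\nu\nu^\top$. With (13), this gives

$$E|\Delta^\top z|^2=\operatorname{tr}\big[(\Gamma'Y+Y\Gamma'^\top)G\big]=\nu^\top Y\nu.$$

Finally, $\operatorname{tr}Z=\frac12n^\top\Gamma^{-1}n=\theta\,\nu^\top Y\nu$. Thus $\xi$, and hence $\alpha$, is nonzero, and $\mathcal E\le1/(1+\theta)$.

*Discounting.* Use the definitions at the end of Section 3, and allow all adapted strategies with $x_0=0$ and $E\int_0^\infty e^{-\rho t}(|x_t|^2+|\tau_t|^2)\,dt<\infty$. Applying Itô's formula to $e^{-\rho t}(x_t^\top\xi_t-\frac12x_t^\top Ax_t)$ turns the discounted objective into

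$$E\int_0^\infty e^{-\rho t}\Big(y_t^\top\Lambda^{-1}\xi_t-\frac12y_t^\top\Lambda^{-1}y_t\Big)dt.$$

The optimal choices are again $y=\xi$ and $y=\hat\xi$, so $\mathcal E$ is the same ratio of second moments. The rest of the proof is unchanged. ∎
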